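\documentclass[10pt, twocolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Hhat{\widehat{H}}
\def\Rsec{R_{\rm sec}}
\def\Rpub{R_{\rm pub}}
\def\Rpar{R_{\rm par}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Open the Ballots: \\ On the Universality of Majority Rule in Decision Making by Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a team voting in public under simple majority rule can reproduce every weighted voting rule exactly. Each of an odd number $N$ of agents casts one vote, in order of decreasing weight, and there is no other communication. Consequently, for any conditionally independent signals, prior and costs, public majority voting in a suitable order performs at least as well as the best parallel one-bit detection system with optimal fusion. With binary signals of arbitrary unequal qualities, it reaches the decision of an observer who sees every signal. Majority is also the only quota that is optimal for all problems. For identically distributed signals we prove more: any interactive one-bit protocol with $N$ agents that at least halves the prior risk is matched by a majority vote among $N+O(N^{5/6})$ agents, uniformly over distributions, priors and costs. Secret ballots can require nearly twice as many agents, and with unequal agents they can fail to aggregate information under every quota while the public vote succeeds.
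\end{abstract}

\section{Introduction} \label{sec:Introduction}

Suppose that a committee must settle a question of fact, and that its bylaws give each member one vote and award the decision to the majority. The bylaws look costly. Some members know more than others, one answer may be more plausible in advance, and one mistake may be more serious than the other. A head count is blind to all of this. We show that if the votes are cast aloud, one at a time, the committee can obtain the outcome of any weights and any threshold it likes without amending the bylaws.

The cost of a head count is well understood when ballots are secret. The optimal way to fuse conditionally independent bits is a weighted vote, with log odds ratios as weights and a threshold that depends on the prior and the costs~\cite{NitzanParoush,ChairVarshney}. Even for identical agents, the best number of votes to require changes from one problem to the next~\cite{AustenSmithBanks}.

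Rhim and Goyal~\cite{RhimGoyal2012} asked whether a team bound to an $L$-out-of-$N$ rule gains anything from seeing earlier votes. For identically distributed signals, they argued that it does not: an earlier vote changes both an agent's belief and the number of votes still needed, and the two changes cancel. Their analysis has each agent vote 1 when her signal exceeds a threshold, and it assumes that the first agent acts as she would in secret. In a similar spirit, Dekel and Piccione~\cite{DekelPiccione} had shown that informative symmetric equilibria of simultaneous voting remain equilibria of sequential voting.

Less is known about unequal agents. Public votes can then help, and the order matters~\cite{RhimGoyal2014}. Dekel and Piccione remark that, when binary signals are ordered in Blackwell's sense, the better informed should vote earlier, but they doubt that the ordering question has a general answer~\cite[p.~48]{DekelPiccione}. Alpern and Chen~\cite[Prop.~1]{AlpernChen} show that three jurors with symmetric binary signals can reach the full-information verdict by a sequential majority vote. Gerardi and Yariv~\cite{GerardiYariv} show that all nonunanimous quotas are equivalent if the voters may confer beforehand. Our agents cannot confer once they have their signals. Every bit they exchange is a binding vote.

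A separate literature lets the fusion rule be designed freely. For a fixed signal distribution, identical quantizers attain the optimal error exponent~\cite{Tsitsiklis}, and access to earlier messages does not improve it~\cite{Tay,Hayashi}. Uniformly over distributions and priors, Kazemi, Pensia and Jog~\cite{KazemiPensiaJog} show that $4N+1$ noninteracting agents can match $N$ interacting ones, for target risks of at most $1/16$ of the prior risk.

We keep the voting rule of~\cite{RhimGoyal2012} and remove the restriction on strategies. An agent may vote against her evidence, provided that everyone knows she is doing so. Her vote is then just as informative, but it moves the tally in the other direction. The two effects that cancel in~\cite{RhimGoyal2012} can thus be controlled separately. The difficulty is that votes used as messages still count, and they may close the election before the evidence is in. Our main theorem shows that this can always be prevented, for every weighted rule and every realization of the signals, without a single spare voter.

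The theorem identifies the optimal quota for public voting. For binary signals, it also gives an optimal order and optimal strategies under majority rule for every odd team size. We then use it to show that public majority voting is, up to a vanishing fraction of the team, as good as any protocol in which identical agents each send one bit.

Section~\ref{sec:Model} sets out the model. Section~\ref{sec:Three} illustrates the mechanism with three agents, and Section~\ref{sec:N} proves the main theorem. Section~\ref{sec:Large} treats large teams, and Section~\ref{sec:Conclusion} discusses the scope of the results.

\section{The Formal Model} \label{sec:Model}

A team of $N$ agents must decide on a state $H\in\{0,1\}$ with prior probabilities $p_0$ and $p_1$. Agent $i$ has a private signal $Y_i$ in an arbitrary measurable space. The signals are independent given $H$, and we call them \emph{iid} if they are also identically distributed given $H$. We write $\P_h$ and $\E_h$ for probability and expectation given $H=h$. Logarithms are natural.

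False alarms cost $c_{10}$ and missed detections cost $c_{01}$. With $\pi_0=c_{10}p_0>0$ and $\pi_1=c_{01}p_1>0$, the Bayes risk of the team decision $\Hhat$ is
\begin{equation}
R=\pi_0\P_0\{\Hhat=1\}+\pi_1\P_1\{\Hhat=0\}.
\end{equation}
The better constant decision is the \emph{default}. Its risk $R_0=\min\{\pi_0,\pi_1\}$ is the \emph{prior risk}.

We write bits, votes and decisions as $+1$ (for state 1) and $-1$ (for state 0). A \emph{test} is a measurable map from a signal to a bit. The agents agree on their strategies in advance, and each sends one bit. We compare four scenarios:
\begin{itemize}
\item[1)] Secret voting: Each vote depends only on the agent's own signal. The team decides 1 if at least $L$ votes are $+1$, where $L\in\{1,\ldots,N\}$ is the \emph{quota}.
\item[2)] Public voting: The decision is made in the same way, but the agents vote in order and each sees all earlier votes.
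\item[3)] Parallel system: Each bit depends only on the agent's own signal, and the fusion rule is arbitrary.
\item[4)] Interactive protocol: Each agent sees all earlier bits, and the fusion rule is arbitrary.
\end{itemize}
The infimal risks in the first three scenarios are $\Rsec(N,L)$, $\Rpub(N,L)$ and $\Rpar(N)$. We omit $L$ for \emph{majority rule}, where $N$ is odd and $L=(N+1)/2$. Randomization never helps, because the risk is an average over the random choices and we can fix a realization that does no worse than the average.

Given votes $v_1,\ldots,v_N$, define the \emph{margin}
\begin{equation}
D_k=N+1-2L+v_1+\cdots+v_k .
\end{equation}
The team decision is $\sgn D_N$, and majority rule corresponds to $D_0=0$. For every $k$,
\begin{equation}
D_k+(N-k)\ \text{ is odd}. \label{eq:parity}
\end{equation}

A \emph{weighted rule} on bits $x_1,\ldots,x_N$ is a function
\begin{equation}
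f(x)=\sgn z_N,\qquad z_k=z_0+w_1x_1+\cdots+w_kx_k, \label{eq:weighted}
\end{equation}
with $w_i\ge0$, $z_0\in\mathbb{R}$ and $\sgn 0=+1$. We call $z_k$ the \emph{score}. A small increase in $z_0$ leaves $f$ unchanged, so we may and do assume that no score $z_0,\ldots,z_N$ vanishes for any $x$. A public strategy \emph{computes} $f$ if, when agent $i$ holds $x_i$, the team decision equals $f(x)$ for every $x$.

Suppose that $x_i$ is the result of a test of $Y_i$. Put $\alpha_i=\P_0\{x_i=1\}$ and $\beta_i=\P_1\{x_i=1\}$, labeling the results so that $\alpha_i\le\beta_i$. If these probabilities lie in $(0,1)$, the log-likelihood ratio of $x$ is affine in $x$. The optimal fusion rule is then a weighted rule~\cite{ChairVarshney}, with
\begin{equation}
w_i=\frac12\log\frac{\beta_i(1-\alpha_i)}{\alpha_i(1-\beta_i)} . \label{eq:CV}
\end{equation}
Some weighted rule remains optimal when the values 0 and 1 are allowed, since there are finitely many fusion rules and their risks are continuous in the $\alpha_i$ and $\beta_i$.

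\section{Three Agents} \label{sec:Three}

Ada, Ben and Cora vote in that order under majority rule. They would like to decide 1 only if all three of their bits are $+1$. This can be arranged by having Ada vote the opposite of her bit. If she votes $+1$, the others know that her bit is $-1$, and they outvote her. If she votes $-1$, the others know that her bit is $+1$, and they vote their own bits. The team then decides 1 exactly when both of those bits are $+1$.

This device is elementary, and we claim no priority for it. It already shows that secret ballots need not be optimal for identical Gaussian agents.

\begin{theorem} \label{thm:three}
Let $N=3$ and $Y_i=\sqrt{\gamma}\,H+G_i$, where $\gamma>0$ and the $G_i$ are independent standard Gaussian noises.
\begin{itemize}
\item[(a)] For every $\gamma$, we have $\Rpub(3)<\Rsec(3)$ once $\pi_0/\pi_1$ is large enough.
\item[(b)] If $\pi_0/\pi_1=e^{1.2\gamma}$ and $\gamma\to\infty$, then $\Rpub(3)/R_0\to0$ while $\Rsec(3)/R_0\to1$.
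\end{itemize}
\end{theorem}

\begin{IEEEproof}
Normalize $\pi_1=1$ and $\pi_0=e^c$ with $c>0$, so that $R_0=1$. Deciding 1 on an event $A$ has risk $1-\P_1(A)+e^c\P_0(A)$. Let $\Lambda_i$ be the log-likelihood ratio of $Y_i$. Under $H=1$ it is Gaussian with mean $\gamma/2$ and variance $\gamma$.

In secret voting, $A$ is a union of three events, each depending on only two signals. One of them, say an event $B$ depending on $Y_1$ and $Y_2$, has $\P_1(B)\ge\P_1(A)/3$. Therefore
\[
\P_1(A)-e^c\P_0(A)\le\E_1\big[1_B\,(3-e^{c-\Lambda_1-\Lambda_2})\big],
\]
which gives
\begin{equation}
1-\Rsec(3)\le3\,\P_1\{\Lambda_1+\Lambda_2>c-\log3\}. \label{eq:sec3}
\end{equation}
In public voting, the strategy above realizes the event $A=\{\min_i\Lambda_i>t\}$ for any $t$. Hence
\begin{equation}
1-\Rpub(3)\ge(1-e^{c-3t})\,\P_1\{\Lambda_1>t\}^3. \label{eq:pub3}
\end{equation}

For (a), take $t=(c+1)/3$ and let $c\to\infty$. The right side of \eqref{eq:sec3} is $\exp(-c^2/(4\gamma)+O(c))$, and that of \eqref{eq:pub3} is $\exp(-c^2/(6\gamma)+O(c))$. For (b), take $t=0.45\gamma$. The two right sides then tend to 0 and 1, respectively.
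\end{IEEEproof}

There is no conflict with the conditional statements proved in~\cite{RhimGoyal2012}. Ada still uses a likelihood ratio test, but its direction is reversed, so she does not act as she would in secret.

\section{$N$ Agents} \label{sec:N}

We now construct a strategy for an arbitrary weighted rule. Write $\sigma_k=\sgn z_k$ for the decision favored by the score after $k$ bits. Let
\[
W_k(m)=w_{k+1}+\cdots+w_{k+m},\qquad 0\le m\le N-k,
\]
be the total weight of the next $m$ agents. We say that stage $k$ is \emph{safe} if either $D_k=0$, or the integer $m_k=|D_k-\sigma_k|$ satisfies
\begin{equation}
m_k\le N-k\quad\text{and}\quad |z_k|\ge W_k(m_k). \label{eq:safe}
\end{equation}
Thus a large margin, in either direction, is permitted only when the score is far from zero.

\begin{theorem} \label{thm:main}
Let $f$ be a weighted rule with $w_1\ge\cdots\ge w_N\ge0$, and let the agents vote in the order $1,\ldots,N$. If $N$ is odd, then a public strategy computes $f$ under majority rule. More generally, for any $N$, a public strategy computes $f$ under every quota for which stage 0 is safe.
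\end{theorem}

\begin{IEEEproof}
Call stage $k$ \emph{settled} if $|z_k|>W_k(N-k)$. In that case $f(x)=\sigma_k$ whatever the remaining bits are. Stage $N$ is always settled. Because $z_N$ never vanishes, an unsettled stage has
\begin{equation}
|z_k|<W_k(N-k). \label{eq:unsettled}
\end{equation}

The strategy is as follows. Until a settled stage is reached, agent $k+1$ votes
\begin{equation}
v_{k+1}=\begin{cases}
\sgn(D_k)\,\sigma_k\,x_{k+1}, & D_k\ne0,\\
x_{k+1}, & D_k=0,\ |z_k|<w_{k+1},\\
-x_{k+1}, & D_k=0,\ |z_k|>w_{k+1}.
\end{cases} \label{eq:strategy}
\end{equation}
These cases are exhaustive because $z_{k+1}$ never vanishes. After the first settled stage $\tau$, all remaining agents vote $\sigma_\tau$. Each vote in \eqref{eq:strategy} is the agent's bit times a sign determined by the past. By induction, everyone can recover $x_1,\ldots,x_k$ from the first $k$ votes for all $k\le\tau$, so this is a valid public strategy.

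We claim that every stage $k\le\tau$ is safe. Stage 0 is safe by assumption; under majority rule this holds because $D_0=0$. Suppose that stage $k<\tau$ is safe, and put $n=N-k$. There are three cases.

First, let $D_k=0$ and $|z_k|<w_{k+1}$. Then $\sigma_{k+1}=x_{k+1}=D_{k+1}$. So $m_{k+1}=0$, and stage $k+1$ is safe.

Second, let $D_k=0$ and $|z_k|>w_{k+1}$. Then $\sigma_{k+1}=\sigma_k$. If $x_{k+1}=-\sigma_k$, then $D_{k+1}=\sigma_k$ and again $m_{k+1}=0$. If $x_{k+1}=\sigma_k$, then $D_{k+1}=-\sigma_k$ and $m_{k+1}=2$. Here \eqref{eq:unsettled} forces $n\ge2$, and $n$ is odd by \eqref{eq:parity}, so $m_{k+1}\le n-1$. Moreover,
\[
|z_{k+1}|=|z_k|+w_{k+1}>2w_{k+1}\ge W_{k+1}(2).
\]
Thus stage $k+1$ is safe.

Third, let $D_k\ne0$ and write $m=m_k$. Comparing \eqref{eq:safe} with \eqref{eq:unsettled} gives $m<n$. By \eqref{eq:parity}, $m$ and $n$ have the same parity, so $m\le n-2$.

If $x_{k+1}=\sigma_k$, the margin moves one step away from zero and $\sigma_{k+1}=\sigma_k$. Hence $m_{k+1}=m+1\le n-1$. Since the weights are nonincreasing,
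\begin{align*}
|z_{k+1}|&\ge W_k(m)+w_{k+1}\\
&\ge W_{k+1}(m)+w_{k+m+2}=W_{k+1}(m+1).
\end{align*}

If $x_{k+1}=-\sigma_k$, the margin moves one step toward zero. When $|D_k|=1$, this gives $D_{k+1}=0$, which is safe. When $|D_k|\ge2$, we have $m\ge1$ and therefore $|z_k|\ge w_{k+1}$. The score cannot vanish, so it keeps its sign. Hence $m_{k+1}=m-1$ and
\[
|z_{k+1}|\ge W_k(m)-w_{k+1}=W_{k+1}(m-1).
\]
This proves the claim.

Finally, the last $n=N-\tau$ agents vote $\sigma_\tau$, so $\sigma_\tau D_N=\sigma_\tau D_\tau+n$. If $D_\tau=0$, this is positive because $n$ is odd. Otherwise, safety gives $\sigma_\tau D_\tau\ge1-m_\tau\ge1-n$, and it is again positive. The team therefore decides $\sigma_\tau=f(x)$.
\end{IEEEproof}

Away from ties, the strategy has a simple description: \emph{vote with the current leader if your bit agrees with the evidence so far, and against the leader if it does not.} The size of the margin then reflects how strong the evidence is, while its sign may point either way. The vote stays close for as long as the evidence does. One reason to expect majority rule to leave enough room for this is Erd\H{o}s's theorem that, among nonzero weights, equal weights maximize the number of ties~\cite{Erdos}.

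For even $N$, the quotas $N/2$ and $N/2+1$ give $D_0=+1$ and $D_0=-1$. The one with $D_0=\sigma_0$ makes stage 0 safe. The theorem thus holds for even teams if a tied vote is resolved in favor of $\sigma_0$.

\begin{corollary} \label{cor:fusion}
Let $N$ be odd, with any signal distributions, prior and costs.
\begin{itemize}
\item[(a)] For some voting order, $\Rpub(N)\le\Rpar(N)$. For iid signals this holds in every order.
\item[(b)] Suppose that the signals are binary, with $0<\alpha_i\le\beta_i<1$. If the agents vote in nonincreasing order of the weights \eqref{eq:CV}, then public majority voting attains the risk of a centralized observer of all $N$ signals.
\end{itemize}
\end{corollary}

\begin{IEEEproof}
Fix the tests of any parallel system. Some weighted rule fuses them optimally, and Theorem~\ref{thm:main} computes that rule once the agents are sorted by weight. There are finitely many orders, so one of them satisfies the inequality between infima. With iid signals, we can sort the tests instead of the agents. For (b), take each bit to be the signal itself.
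\end{IEEEproof}

In part (b), the order does not depend on the prior or the costs, and the signals need not be comparable in Blackwell's sense. No procedure at all can do better. In particular, no agent gains by deviating, so the strategy is an equilibrium of the common-interest voting game.

We next compare quotas. For the negative statements we use one observation. Call $x_k$ \emph{essential} after a prefix $x_1,\ldots,x_{k-1}$ if, for some values of the later bits, changing $x_k$ changes $f$. In any strategy that computes $f$, agent $k$'s vote must then change with her bit. Consequently, if each of the first $t$ bits is essential after every prefix, some choice of $x_1,\ldots,x_t$ makes the first $t$ votes all $+1$.

\begin{theorem} \label{thm:quota}
Let $L$ and $L'$ be distinct quotas for $N$ agents.
\begin{itemize}
\item[(a)] Suppose that $L'$ is strictly closer than $L$ to $(N+1)/2$. Then, for every public strategy with quota $L$, some public strategy with quota $L'$ and the same voting order makes the same decision for every realization of the signals.
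\item[(b)] Otherwise, $\Rsec(N,L)<\Rpub(N,L')$ for some iid binary signals and some prior.
\end{itemize}
In particular, for odd $N$, majority is the unique quota that is optimal for public voting in every problem.
\end{theorem}

\begin{IEEEproof}
Put $D_0=N+1-2L$ and $D_0'=N+1-2L'$.

(a) Let $x_i$ be the vote that agent $i$ would cast under the given strategy. The resulting decision is the weighted rule with all $w_i=1$ and $z_0=D_0+1/2$. By parity, $|D_0'|\le|D_0|-2$, so
\[
|D_0'-\sigma_0|\le|D_0|-1\le\min\{N,|z_0|\}.
\]
Stage 0 is therefore safe for quota $L'$, and we run the strategy of Theorem~\ref{thm:main}. Agent $k+1$ needs her bit only when $k<\tau$. She then knows $x_1,\ldots,x_k$ and can compute it.

(b) Let each binary signal be correct with probability $e/(1+e)$, and let $\log(\pi_1/\pi_0)=D_0$. The unique optimal centralized decision is $f(x)=\sgn(D_0+\sum_i x_i)$, which secret voting with quota $L$ attains. There are finitely many deterministic strategies, so it suffices to show that none computes $f$ with quota $L'$.

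By symmetry, assume $L'\le(N+1)/2$. Then $L'<L$ and $L'\le N+1-L$. For $k\le L'$, any $k-1$ bits can be extended so that exactly $L-1$ of the bits other than $x_k$ are $+1$. So each of the first $L'$ bits is always essential. Some values of these bits then produce $L'$ votes of $+1$, which forces the decision $+1$. But if all later bits are $-1$, then $f(x)=-1$ because $L'<L$.
\end{IEEEproof}

Part (a) makes no use of probability. It holds equally for correlated signals and for any performance criterion.

The condition on the order in Theorem~\ref{thm:main} cannot be dropped. Consider
\[
f(x)=\sgn(-1+x_1+x_2+x_3+x_4+2x_5),
\]
with the heaviest agent last. Any two of the first three bits have a sum $s\in\{-2,0,2\}$, and choosing $x_4+2x_5=1-s$ makes the third one decisive. So the first three bits are always essential, and some values of them would produce a majority of $+1$ votes. Yet $f(x)=-1$ whenever $x_4=x_5=-1$. No majority strategy computes $f$ in this order.

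\section{Large Teams} \label{sec:Large}

An interactive protocol has two freedoms: it adapts its tests to earlier bits, and it chooses its own fusion rule. We now show that fixing the fusion rule to be majority costs only a vanishing fraction of the team. The bound involves no feature of the problem, so the distributions, prior and costs may all vary with $N$.

\begin{theorem} \label{thm:large}
Let the signals be iid, and suppose that an interactive protocol with $N$ agents has risk $R\le R_0/2$. Then $\Rpub(M)\le R$ for every odd $M\ge N+40N^{5/6}$.
\end{theorem}

We need two lemmas. We view a protocol as a binary tree of depth $N$, with a test at each internal node and a decision at each leaf.

\begin{lemma} \label{lem:two}
Under the assumptions of Theorem~\ref{thm:large}, some interactive protocol with $N+2$ agents has risk at most $(1-1/(8N^2))R$.
\end{lemma}

\begin{IEEEproof}
Let $e_h$ be the error probability under $H=h$. Then $e_0+e_1\le R/R_0\le1/2$. By symmetry, assume $\pi_1e_1\ge R/2$. The total variation distance between the two laws of $(Y_1,\ldots,Y_N)$ is at least $1-e_0-e_1$, and total variation is subadditive over products. Hence some $\{0,1\}$-valued function $T$ of a single signal has
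\[
\kappa:=\E_1T-\E_0T\ge1/(2N).
\]

At a node $u$, let $\alpha_u$ and $\beta_u$ be the probabilities of the bit $+1$ under $H=0$ and $H=1$. Under $H=1$, let $\Delta_u$ be the probability of deciding 1 when starting from the $+1$ child, minus that from the $-1$ child. Decomposing the variance of the decision into martingale increments gives
\begin{equation}
\sum_u\P_1\{\text{reach }u\}\,\beta_u(1-\beta_u)\Delta_u^2=e_1(1-e_1). \label{eq:variance}
\end{equation}

Choose one of the $N$ levels uniformly at random. At the node $u$ reached on that level, have two agents apply the test of $u$ and a third report $T$. If the first two agree, follow their bit. Otherwise, move to the $+1$ child with probability $\frac12(1+\Delta_u(T-\E_0T))$.

Under $H=0$, the $+1$ child still has probability $\alpha_u$. Under $H=1$, it has probability $\beta_u+\kappa\beta_u(1-\beta_u)\Delta_u$. So $e_0$ is unchanged, and by \eqref{eq:variance}, $e_1$ falls by $\kappa e_1(1-e_1)/N\ge e_1/(4N^2)$. The risk falls by at least $R/(8N^2)$.
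\end{IEEEproof}

Let $d(q\|\alpha)=q\log\frac q\alpha+(1-q)\log\frac{1-q}{1-\alpha}$ denote binary relative entropy.

\begin{lemma} \label{lem:KL}
Suppose that $d(q\|\alpha)\le a$, where $0<a<\infty$.
\begin{itemize}
\item[(a)] If $0<\epsilon<1/2$ and $q\le\epsilon^2\min\{a,1\}$, then $d(0\|\alpha)\le a/(1-2\epsilon)$.
\item[(b)] Let $Z$ equal $\log\frac q\alpha$ with probability $q$ and $\log\frac{1-q}{1-\alpha}$ otherwise. If $0<\zeta\le a$ and $\zeta\le q\le1-\zeta$, then $\E Z^2\le4a^2/\zeta$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) Put $y=d(0\|\alpha)=-\log(1-\alpha)$, which is finite and at least $\alpha$. We may assume $q>0$ and $y\ge a$, so that $q\le\epsilon^2y$. Using $\log s\le\sqrt s$ and $(1-q)\log(1-q)\ge-q$, we obtain
\[
a\ge-\sqrt{qy}-q+(1-q)y\ge(1-\epsilon-2\epsilon^2)y\ge(1-2\epsilon)y.
\]

(b) Let $\phi(z)=e^{-z}-1+z\ge0$. Since $\E e^{-Z}=1$, we have $\E\phi(Z)=\E Z\le a$, and hence $\phi(Z)\le a/\zeta$. For $z\le0$, we have $z^2\le2\phi(z)$. For $z\ge0$, the inequality $e^{-z}\ge(2-z)/(2+z)$ gives
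\[
z^2\le(2+z)\phi(z)\le(3+\phi(z))\phi(z).
\]
Therefore $\E Z^2\le(3+a/\zeta)a\le4a^2/\zeta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:large}]
If $N<40^6$, then $M>2N$. The first $N$ agents can vote their messages, and the others, who form a majority, can vote the protocol's decision. If $R=0$, the two product laws are mutually singular. So are the two laws of one signal, and every agent can vote correctly. Assume from now on that $N\ge40^6$ and $R>0$.

Surplus agents can cancel one another in pairs. We may therefore take $M$ to be the least odd integer with $M\ge N+15N^{5/6}$, and then $M\le2N$. Put $A_h=\log(\pi_h/R)$. The protocol errs under $H=h$ with probability at most $e^{-A_h}$.

\emph{Case 1: $\min\{A_0,A_1\}\le N^{2/3}$.} In this case $R_0\le e^{N^{2/3}}R$. We run the protocol of Lemma~\ref{lem:two} under a random mask. Let $x_1,\ldots,x_{N+2}$ be its messages, and let $\xi_1,\ldots,\xi_{N+2}$ be independent uniform signs known to all. Agent $i\le N+2$ votes $\xi_ix_i$, and the last $r=M-N-2$ agents vote the protocol's decision. There is one exception: if $|D_k|$ reaches $r-1$ at some $k\le N+2$, all later agents vote for the default. In either event, the final unanimous block has at least $r$ members and carries the vote.

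The products $\xi_ix_i$ are independent uniform signs, independent of $H$ and of the signals. Also, $r-1\ge14N^{5/6}$. By the maximal form of Hoeffding's inequality~\cite{Hoeffding}, the exception has probability at most
\[
2\exp\Big(-\frac{(r-1)^2}{2(N+2)}\Big)\le2e^{-49N^{2/3}}.
\]
The risk is therefore at most
\[
\Big(1-\frac1{8N^2}\Big)R+2e^{-48N^{2/3}}R\le R.
\]

\emph{Case 2: $A_0,A_1>N^{2/3}$.} We show that some secret vote among $M$ agents, with a suitable quota, has risk at most $R$. Theorem~\ref{thm:quota}(a) then transfers it to majority rule, if the quota is not majority already.

Put $a_h=(A_h+1)/M$. For a test that outputs $+1$ with probability $t_h$ under $H=h$, define
\[
J_h=\{q\in[0,1]:d(q\|t_h)\le a_h\},\qquad h=0,1.
\]
Each $J_h$ is a closed interval containing $t_h$.

Suppose that $J_0$ and $J_1$ are disjoint for some test, labeled so that $t_0<t_1$. Choose $\theta$ strictly between the intervals. Let all $M$ agents use this test, with quota $\lceil\theta M\rceil$. By the Chernoff bound, the error probability under $H=h$ is at most $e^{-Md(\theta\|t_h)}\le e^{-A_h-1}$. The risk is then at most $2R/e$, as required.

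It remains to rule out the possibility that $J_0$ meets $J_1$ for every test. We use the familiar change-of-measure argument, with a rounding step that makes it uniform. Set
\[
\epsilon=3N^{-1/6}<\frac1{13},\quad \zeta=\frac{\epsilon^2}{2N^{1/3}},\quad b_h=\frac{a_h}{1-2\epsilon}.
\]
Since $M\le2N$, we have $\zeta\le\epsilon^2\min\{a_0,a_1,1\}$. At each node of the given protocol, pick $q\in J_0\cap J_1$. Round it to 0 if $q<\zeta$, and to 1 if $q>1-\zeta$. By Lemma~\ref{lem:KL}(a) and the symmetry $d(q\|t)=d(1-q\|1-t)$, the resulting value satisfies $d(q\|t_h)\le b_h$ for both $h$.

Let $Q$ be the law of the leaf obtained by branching with these probabilities, and let $P_h$ be the true law of the leaf under $H=h$. Under $Q$, the variable $\log(Q/P_h)$ is a sum of $N$ increments, each with conditional mean at most $b_h$. Each conditional variance is zero if $q\in\{0,1\}$, and is otherwise at most $4b_h^2/\zeta$ by Lemma~\ref{lem:KL}(b). Chebyshev's inequality, applied to the martingale of centered increments, gives
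\[
Q\Big\{\log\frac Q{P_h}>(1+\epsilon)Nb_h\Big\}\le\frac4{\zeta\epsilon^2N}=\frac8{81}.
\]

So, with $Q$-probability at least $1/2$, the leaf satisfies $P_h\ge e^{-(1+\epsilon)Nb_h}Q$ for both $h$. Among these leaves, one of the two decisions has $Q$-probability at least $1/4$. Let $h$ be the state in which that decision is wrong. Then $e^{-A_h}\ge\frac14e^{-(1+\epsilon)Nb_h}$. Since $M\ge(1+5\epsilon)N$,
\begin{align*}
A_h&\le\log4+\frac{1+\epsilon}{(1-2\epsilon)(1+5\epsilon)}(A_h+1)\\
&\le\log4+(1-\epsilon)(A_h+1),
\end{align*}
where the last step uses $\epsilon<1/13$. Thus $\epsilon A_h\le1+\log4<3$. This contradicts $\epsilon A_h>3\sqrt N$.
\end{IEEEproof}

Our last result measures what is lost by keeping ballots secret. Part (b) shows that no choice of fusion rule makes Theorem~\ref{thm:large} true for secret messages. Part (c) is related to the conditions of Berend and Paroush~\cite{BerendParoush} for sincere majority voting, but it covers all quotas and all secret strategies.

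\begin{theorem} \label{thm:secrecy}
Secret ballots can lose in each of the following ways.
\begin{itemize}
\item[(a)] For some iid binary signals with $\pi_0=\pi_1$, secret majority voting needs at least $2N-1$ agents to match public majority voting with $N$, for every odd $N$.
\item[(b)] For every sufficiently large odd $M$, there is a problem with iid signals in which $\Rpub(M)<\Rpar(\lfloor1.05M\rfloor)$.
\item[(c)] Let $\pi_0=\pi_1=1/2$ and $0<\delta\le1/4$. Let agent $i$ have a binary signal that is correct with probability $1/2+\delta/\sqrt i$ in each state. Then $\Rpub(N)\to0$ along odd $N$, whereas $\Rsec(N,L)\ge1/2-4\delta$ for all $N$ and $L$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(a) Take $\pi_0=\pi_1=1$. Let $Y_i=0$ always under $H=0$, and let $Y_i$ be uniform on $\{0,1\}$ under $H=1$. The {\sc or} rule is a weighted rule, so $\Rpub(N)\le2^{-N}$.

Now consider a secret majority vote among $M$ agents. If it decides 1 when all signals are 0, its risk is at least 1. Otherwise, some $(M+1)/2$ agents vote $-1$ on the signal 0, and the team decides 0 whenever they all see 0. Hence $\Rsec(M)\ge2^{-(M+1)/2}$.

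(b) Let the signals take values in $\{0,1,2\}$. With $p=1.25/M$ and a small $\eta>0$, set
\[
\P_1\{Y_i=y\}=p,\quad \P_0\{Y_i=y\}=p\eta^y\qquad(y=1,2).
\]
Take $\pi_1=1$ and $\pi_0=\eta^{-3/2}$. For a fixed team size there are finitely many deterministic schemes. As $\eta\to0$, the risk of a scheme tends to infinity if it decides 1 on some signal vector with sum at most 1. Otherwise we call the scheme \emph{cautious}, and its risk tends to its probability of missed detection.

Let $N$ be the largest integer with $N+40N^{5/6}\le M$, so that $2pN\to2.5$ as $M\to\infty$. Consider the following protocol for $N$ agents. The first $\lfloor1/(2p)\rfloor$ agents report whether their signals are nonzero. If any is, the rest do likewise. If none is, the rest report whether their signals equal 2. The decision is 1 after two reports of a nonzero signal or one report of a 2. This protocol is cautious, and as $M\to\infty$ its miss probability tends to $e^{-2.5}+e^{-1.75}<0.256$.

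Next take a cautious parallel system with $\lfloor1.05M\rfloor$ agents. Let $S$ be the set of agents who send different bits on the signals 0 and 1. Suppose that at most one agent in $S$ has a nonzero signal and that no other agent has the signal 2. The bits then coincide with those of a signal vector with sum at most 1, so the system decides 0. With $t=2p|S|\in[0,2.625]$, this event has $\P_1$-probability
\[
(1+t)\,e^{-t-(2.625-t)/2}+o(1),
\]
uniformly in $S$. The main term is log-concave in $t$ and exceeds $0.262$ at both endpoints, so it exceeds $0.262$ throughout. Choose $M$ large and then $\eta$ small, and apply Theorem~\ref{thm:large}.

(c) The agents are already sorted by weight. By Corollary~\ref{cor:fusion}(b) and the Bhattacharyya bound,
\[
\Rpub(N)\le\frac12\prod_{i=1}^N\sqrt{1-4\delta^2/i}\to0 .
\]

In a deterministic secret strategy, let $S$ be the set of agents whose votes are not constant. We may assume that $m=|S|\ge1$. Each of these agents votes $+1$ with a probability $s\in[1/4,3/4]$ in either state. For $|\omega|\le\pi$,
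\[
|1-s+se^{\mathrm{i}\omega}|^2\le1-\tfrac34\sin^2(\omega/2)\le e^{-3\omega^2/(4\pi^2)}.
\]
By Fourier inversion, the number of $+1$ votes among $m-1$ such independent voters takes any given value with probability at most
\[
\min\big\{1,\sqrt{2\pi/(3(m-1))}\big\}\le2/\sqrt m .
\]
Now change the laws of the votes from state 0 to state 1, one agent at a time. Agent $i\in S$ changes the probability of deciding 1 by at most $(2\delta/\sqrt i)(2/\sqrt m)$. Since $\sum_{i\in S}i^{-1/2}\le2\sqrt m$, the total change is at most $8\delta$. The risk is therefore at least $(1-8\delta)/2$.
\end{IEEEproof}

\section{Conclusion} \label{sec:Conclusion}

A team that votes in public loses nothing, relative to any weighted vote, by being bound to simple majority, provided that it may choose its voting order. With binary signals it loses nothing relative to pooling all of its information. With iid signals and a target of at most half the prior risk, no interactive one-bit protocol saves more than a vanishing fraction of the agents.

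The reason is that a public vote serves both as a message and as a share of the decision. A secret vote affects the outcome only through the tally, so the rule must be fitted to the problem. A public vote can be decoded by later agents, so the fitting can be done by the strategies, and one rule serves for every problem.

These conclusions concern a team with a common objective and an agreed plan. An individual vote no longer states the voter's opinion, and the usual protections offered by secrecy lie outside the model. Two quantitative questions remain open. We do not know the smallest overhead that could replace $N^{5/6}$ in Theorem~\ref{thm:large}, nor how much risk an unfavorable voting order can add for unequal agents.

\begin{thebibliography}{99}

\bibitem{NitzanParoush} S. Nitzan and J. Paroush, ``Optimal decision rules in uncertain dichotomous choice situations,'' \emph{Int. Econ. Rev.}, vol.~23, no.~2, pp.~289--297, 1982.

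\bibitem{ChairVarshney} Z. Chair and P. K. Varshney, ``Optimal data fusion in multiple sensor detection systems,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~22, no.~1, pp.~98--101, 1986.

\bibitem{AustenSmithBanks} D. Austen-Smith and J. S. Banks, ``Information aggregation, rationality, and the Condorcet jury theorem,'' \emph{Amer. Polit. Sci. Rev.}, vol.~90, no.~1, pp.~34--45, 1996.

\bibitem{RhimGoyal2012} J. B. Rhim and V. K. Goyal, ``Keep ballots secret: On the futility of social learning in decision making by voting,'' arXiv:1212.5855, 2012.

\bibitem{DekelPiccione} E. Dekel and M. Piccione, ``Sequential voting procedures in symmetric binary elections,'' \emph{J. Polit. Econ.}, vol.~108, no.~1, pp.~34--55, 2000.

\bibitem{RhimGoyal2014} J. B. Rhim and V. K. Goyal, ``Distributed hypothesis testing with social learning and symmetric fusion,'' arXiv:1404.0964, 2014.

\bibitem{AlpernChen} S. Alpern and B. Chen, ``Optimizing voting order on sequential juries: A median voter theorem and beyond,'' arXiv:2006.14045, version of Oct. 2021.

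\bibitem{GerardiYariv} D. Gerardi and L. Yariv, ``Deliberative voting,'' \emph{J. Econ. Theory}, vol.~134, pp.~317--338, 2007.

\bibitem{Tsitsiklis} J. N. Tsitsiklis, ``Decentralized detection by a large number of sensors,'' \emph{Math. Control Signals Syst.}, vol.~1, no.~2, pp.~167--182, 1988.

\bibitem{Tay} W. P. Tay, ``The value of feedback in decentralized detection,'' arXiv:1108.6121, 2011.

\bibitem{Hayashi} M. Hayashi, ``Discrimination of two channels by adaptive methods and its application to quantum system,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~8, pp.~3807--3820, 2009.

\bibitem{KazemiPensiaJog} H. Kazemi, A. Pensia, and V. Jog, ``The sample complexity of distributed simple binary hypothesis testing under information constraints,'' arXiv:2506.13686, 2025.

\bibitem{Erdos} P. Erd\H{o}s, ``On a lemma of Littlewood and Offord,'' \emph{Bull. Amer. Math. Soc.}, vol.~51, pp.~898--902, 1945.

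\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{BerendParoush} D. Berend and J. Paroush, ``When is Condorcet's jury theorem valid?'' \emph{Soc. Choice Welf.}, vol.~15, pp.~481--488, 1998.

\end{thebibliography}

\end{document}
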